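# On geometric convergence of general Markov search without self-adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether a Markov search on $\mathbb R^d$ can converge geometrically when the distribution of its candidate depends only on time and on the current point. The answer depends on the shape of this distribution. For mixtures of symmetric distributions of uniformly bounded eccentricity, with arbitrary measurable dependence on time and state, it is negative. For almost every location $a$ of the minimum and every acceptance rule, almost surely $\ln(1/|X_t-a|)\le Ct\ln\ln\ln t/\ln\ln t$ for large $t$. For time-independent kernels the bound is $Ct\ln\ln t/\ln t$. Both orders are attained with specially designed nonmonotone acceptance rules. Without the restriction on eccentricity the answer is positive for every $d\ge2$. One time-independent kernel, a mixture of nondegenerate normal distributions centred at the current point, makes monotone search converge geometrically, and not lazily, for every function with bounded sublevel sets and a unique, well separated, nondegenerate global minimum. The negative result rests on maximal inequalities, and the positive one on sets of Nikodym type.

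**Keywords** Global optimization · Convergence rate · Markov search · Lazy convergence · Self-adaptation · Maximal function · Nikodym set

**Mathematics Subject Classification** Primary 60J05; Secondary 90C26 · 42B25

## 1 Introduction

Let $f\colon\mathbb R^d\to[0,\infty)$ be a Borel function with a unique global minimum point $a$. At time $t$ a Markov search draws a candidate from a distribution $P_t(X_t,\cdot)$, and then either moves to the candidate or stays at $X_t$. The kernels $P_t$ are chosen before $a$ is known. Monotone random search and simulated annealing are the standard examples. Self-adaptive methods differ from them by carrying an additional variable, usually a step size, and they converge geometrically on several classes of functions [1, 7, 11]. This paper examines whether the additional variable is necessary.

Tarłowski [14] gave a reason to think so. He called a globally convergent method *lazy* if $P(f(X_{t+1})<f(X_t))\to0$, and proved laziness under continuity and compactness assumptions on the kernels. He suggested that homogeneous monotone search has too little information to avoid this behaviour, and proposed self-adaptation as the remedy. He also raised the problem of choosing step sizes $\sigma_t\to0$, a case which his assumptions exclude.

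Further obstructions to geometric convergence appear in [15] and, for increments with a fixed bounded continuous density, in [2]. The quantitative results are best expressed through $n=\ln(1/\varepsilon)$, where $\varepsilon$ is the required accuracy. Searches whose cost is polynomial in $n$ were constructed in [12, 16]. In a discrete one-dimensional model with a fixed step distribution the optimal order is $n^2$ [3]. For general symmetric or isotropic search, the lower bounds known to us are of order $n$ [8, 17], and so they leave geometric convergence possible.

Dependence on the state makes the question delicate for two reasons. First, a kernel can be tuned to one point $a_0$ by taking steps of size $|x-a_0|$, so a negative result must allow exceptional locations of the minimum. Second, the current point has infinitely many digits, and the search may record its step size in them. Storing data in the search point is a known device in discrete black-box complexity [4, 5]. In our setting, however, a symmetric random step seems to erase all digits finer than its own length, while the coarser digits must agree with those of $a$.

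We show that this erasure is unavoidable for *round* kernels, that is, for mixtures of symmetric distributions of bounded eccentricity (Definition 1). By Theorem 2, for almost every $a$ and every acceptance rule, such a search needs at least
$$c\,\frac{n\ln\ln n}{\ln\ln\ln n}\quad\text{steps, and at least}\quad c\,\frac{n\ln n}{\ln\ln n}\quad\text{steps if }P_t\text{ does not depend on }t .$$
No continuity or compactness is assumed. Theorem 3 shows that both orders are optimal when all acceptance rules are allowed.

The erasure can be avoided if $d\ge2$ and the eccentricity is unbounded. Theorem 1 gives a single homogeneous kernel, a mixture of centred nondegenerate normal distributions, for which monotone search converges globally and geometrically on every function satisfying (A1)–(A3) below. This method has no clock and no auxiliary variable, and it only compares values of $f$. It is an existence result in exact arithmetic, and we do not propose it for numerical use.

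Section 2 fixes the setting. Section 3 constructs the geometrically convergent homogeneous search. Section 4 proves the bounds for round kernels, and Section 5 proves their optimality. Section 6 draws the conclusions for self-adaptation.

## 2 General assumptions and round kernels

### 2.1 General assumptions

We write $B(x,r)$ for the Euclidean ball, $U(E)$ for the uniform distribution on $E$, $|E|$ for Lebesgue measure and $\mathcal N(x,\Sigma)$ for the normal distribution. The letters $c,C$ denote positive constants which may change from line to line.

Let $(P_t)_{t\ge0}$ be Borel probability kernels on $\mathbb R^d$. A *search with kernels* $(P_t)$ is a sequence $X_t$ adapted to a filtration $(\mathcal F_t)$, together with $\mathcal F_{t+1}$-measurable candidates $Q_t$, such that
$$P(Q_t\in\cdot\mid\mathcal F_t)=P_t(X_t,\cdot),\qquad X_{t+1}\in\{X_t,Q_t\}.\tag{2.1}$$
The acceptance rule, which chooses between $X_t$ and $Q_t$, may use $f$, the point $a$, the whole history and additional randomness. Thus (2.1) contains the general scheme (4.13) of [14]. The *monotone rule* accepts $Q_t$ exactly when $f(Q_t)<f(X_t)$.

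We assume $X_0\ne a$. All our kernels are absolutely continuous, so
$$D_t=\ln\frac1{|X_t-a|}$$
is almost surely finite. The convergence is *geometric* if $\liminf D_t/t>0$.

A Borel function $f\ge0$ with $f(a)=0$ is called *regular* if:

- (A1) $\inf\{f(x)\colon|x-a|\ge\varepsilon\}>0$ for every $\varepsilon>0$;
- (A2) its sublevel sets are bounded;
- (A3) it is $C^2$ near $a$, with positive definite Hessian at $a$.

Away from $a$, a regular function may be discontinuous and may have any number of local minima.

We will use the martingale law of large numbers in the following form. If $\xi_i$ is $\mathcal G_{i+1}$-measurable for a filtration $(\mathcal G_i)$ and $\sup_iE\xi_i^2<\infty$, then
$$\frac1m\sum_{i<m}\big(\xi_i-E[\xi_i\mid\mathcal G_i]\big)\to0\quad\text{a.s.}\tag{2.2}$$

### 2.2 Round kernels

**Definition 1** Let $\kappa\ge1$. The kernels $(P_t)$ are *$\kappa$-round* if
$$P_t(x,\cdot)=\int_{(0,\infty)}\nu_{t,x,s}\;\pi_t(x,ds),$$
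where $\pi_t$ and $\nu$ are Borel probability kernels, $\nu_{t,x,s}$ is symmetric about $x$, and
$$\nu_{t,x,s}\le\kappa\,U(B(x,s)).$$
They are *round* if they are $\kappa$-round for some $\kappa$.

Suppose that the density of $P_t(x,\cdot)$ is a nonincreasing function of the distance from $x$ in a fixed norm. Then it is a mixture of uniform densities on balls of that norm, so the kernels are round. The profile of the density may depend on $t$ and $x$ in any Borel way. This includes $\mathcal N(x,\sigma_t(x)^2I)$, isotropic Cauchy distributions and uniform distributions on cubes. The kernels $\mathcal N(x,\Sigma_t(x))$ are $K^{d/2}$-round if the condition numbers of $\Sigma_t(x)$ are at most $K$. Mixtures of $\kappa$-round kernels are $\kappa$-round.

## 3 Monotone homogeneous Markov search

In this section $d\ge2$. We attach an integer label to every point in such a way that, from almost every point, a step of size $2^{-n}$ can land with high probability on the label $n$. The label of the current point then records the size of the last accepted step.

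### 3.1 A labelling of the space

Let $\mathcal Q$ be the countable set of positive definite matrices with rational entries, and let $e_1,\dots,e_d$ be the standard basis. The first proposition is a finite form of the phenomenon discovered by Nikodym [13]. The lines in its proof are a variant of the classical Kakeya construction, see [9].

**Proposition 1** *Let $\Sigma_0=\sigma^2e_ie_i^T$ with $\sigma>0$, and let $\varepsilon,\eta\in(0,1)$. There are nonempty bounded open sets $E,F$ with $|E|<\eta|F|$ such that, for every $x\in F$, some $\Sigma\in\mathcal Q$ satisfies*
$$\|\Sigma-\Sigma_0\|<\varepsilon,\qquad\mathcal N(x,\Sigma)(E)>1-\varepsilon .$$

*Proof* We may take $i=1$. We begin in the plane, with coordinates $(u,v)$. Let $\xi$ be standard normal. Choose $0<\delta<R$ so that $P(\delta<|u+\sigma\xi|<R)>1-\varepsilon$ for all $u\in(0,\delta)$. For a large integer $m$ and $\omega\in\{0,1\}^{2m}$ put
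$$w_j=\frac1\delta\Big(\frac{2j}m-1\Big),\qquad L_\omega(u)=\sum_{j=1}^{2m}\omega_j2^{-j}(1-uw_j).$$
Consider the union of the strips $|v-L_\omega(u)|<4^{-m-1}$. Let $F$ be its part over $0<u<\delta/6$, and $E$ its part over $\delta<|u|<R$.

For $0<u<\delta/6$ the numbers $1-uw_j$ decrease with $j$ and are at least $1/2$. If $\omega$ and $\omega'$ first differ in place $j$, then
$$|L_\omega(u)-L_{\omega'}(u)|\ge(1-uw_j)\Big(2^{-j}-\sum_{l=j+1}^{2m}2^{-l}\Big)\ge\tfrac12\,4^{-m}.$$
The strips are therefore disjoint over this interval, and $|F|=\delta/12$.

For $\delta<|u|<R$ choose $j\le m$ with $|1/u-w_j|\le2/(\delta m)$. Then
$$\sum_{l>j}2^{-l}|1-uw_l|\le\frac{2R}{\delta m}\sum_{l>j}2^{-l}(l-j+1)\le\frac{6R}{\delta m}2^{-j}.$$
Grouping the strips by $\omega_1,\dots,\omega_j$, we see that the section of $E$ over $u$ has length at most $12R/(\delta m)+2^{-m}$. Hence $|E|<\eta|F|$ for large $m$.

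Now contract the $v$-axis until all slopes are as small as we please. If $d>2$, multiply both sets by $(0,1)^{d-2}$. The ratio $|E|/|F|$ does not change. If $x\in F$ lies in a strip of slope $\theta$, then $x+\sigma\xi(e_1+\theta e_2)$ belongs to $E$ with probability greater than $1-\varepsilon$. The covariance of this vector is within $\varepsilon/2$ of $\Sigma_0$. Since $E$ is open, $\Sigma\mapsto\mathcal N(x,\Sigma)(E)$ is lower semicontinuous on the positive semidefinite matrices. A sufficiently close matrix from $\mathcal Q$ has both required properties. □

We need such sets for all labels at once, and they must be disjoint. A category argument provides this. For the use of category in Kakeya problems, compare [10].

**Proposition 2** *There is a Borel function $\ell\colon\mathbb R^d\to\mathbb Z$ with the following property. For almost every $x$ and all $n\in\mathbb Z$, $i\le d$, $\varepsilon>0$, some $\Sigma\in\mathcal Q$ satisfies*
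$$\|\Sigma-4^{-n}e_ie_i^T\|<\varepsilon,\qquad\mathcal N(x,\Sigma)\{\ell=n\}>1-\varepsilon.\tag{3.1}$$

*Proof* Let $\mu=\mathcal N(0,I)$. The Borel functions $\mathbb R^d\to\mathbb Z$, taken modulo null sets, form a complete metric space with distance $\mu\{\ell\ne\ell'\}$. Fix $n$, $i$ and $\varepsilon\in(0,1)$. Let $G(\ell)$ be the open set of points $x$ at which (3.1) can be satisfied, and let
$$\mathcal O(n,i,\varepsilon)=\{\ell\colon\mu(G(\ell))>1-\varepsilon\}.$$

This set is open. Indeed, if $\ell_m\to\ell$, absolute continuity gives $\mathcal N(x,\Sigma)\{\ell_m=n\}\to\mathcal N(x,\Sigma)\{\ell=n\}$ for all $x$ and $\Sigma\in\mathcal Q$. Thus $G(\ell)\subset\liminf G(\ell_m)$, and Fatou's lemma applies.

It is also dense. Given $0<\eta<\varepsilon$, choose $\lambda>1$ with $e^{-\lambda}<\eta/2$. Take $E,F$ from Proposition 1 with $\sigma=2^{-n}$ and $\lambda|E|/|F|<\eta/2$. Let $\Pi$ be a Poisson point process of intensity $\lambda/|F|$. A fixed point lies outside $\Pi+F$ with probability $e^{-\lambda}$, and inside $\Pi+E$ with probability at most $\lambda|E|/|F|$. By Fubini's theorem some realization satisfies
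$$\mu\big(\mathbb R^d\setminus(\Pi+F)\big)+\mu(\Pi+E)<\eta .$$
Redefine any given $\ell$ to be $n$ on $\Pi+E$. The new function $\ell'$ is within $\eta$ of $\ell$, and $G(\ell')\supset\Pi+F$. Hence $\ell'\in\mathcal O(n,i,\varepsilon)$.

By Baire's theorem some $\ell$ belongs to all the sets $\mathcal O(n,i,2^{-j})$. The sets $G(\ell)$ shrink as $\varepsilon$ decreases, while their measures tend to one. Each of them therefore has full measure. □

### 3.2 The algorithm

Fix such an $\ell$ and an enumeration of $\mathcal Q$. Let $\Sigma_{n,i}(x)$ be the first $\Sigma\in\mathcal Q$ with
$$\|4^n\Sigma-e_ie_i^T\|<\frac1{2d},\qquad\mathcal N(x,\Sigma)\{\ell\ne n\}<8^{-|n|}.\tag{3.2}$$
On the exceptional null set where there is no such matrix, impose only the first condition. These choices are Borel. Put
$$K_n(x,\cdot)=\frac1d\sum_{i=1}^d\mathcal N(x,\Sigma_{n,i}(x)),\qquad b=64d+1 .$$
Let $p_j=(1-2^{-1/4})2^{-j/4}$ for $j\ge0$, and $p_j=0$ for $j<0$.

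At the point $x$, draw an integer $J$ with distribution $(p_j)$. Then generate the candidate $Q$ in one of three equally likely ways:

1. draw $Q$ from $\mathcal N(x,I)$;
2. set $N=J$ and draw $Q$ from $K_N(x,\cdot)$;
3. set $N=\ell(x)-b+J$ and draw $Q$ from $K_N(x,\cdot)$.

Denote the resulting kernel by $P^\star$. It depends neither on time nor on $f$. Each $P^\star(x,\cdot)$ is a countable mixture of nondegenerate normal distributions with mean $x$.

### 3.3 Geometric convergence

**Theorem 1** *Let $d\ge2$. For every regular $f$ there is $c_f>0$ such that the monotone search with kernel $P^\star$, started at any point other than $a$, satisfies*
$$\liminf_{t\to\infty}\frac{D_t}t\ge c_f\quad\text{a.s.},\qquad\liminf_{T\to\infty}\frac1T\sum_{t<T}P\big(f(X_{t+1})<f(X_t)\big)\ge c_f .$$
*In particular, the search is globally convergent and is not lazy.*

*Proof* Constants may depend on $f$ and $d$. Put $Z(x)=-\frac12\log_2f(x)$. By (A1) and (A3) there is $z_0>0$ such that $|x-a|$ and $|\nabla f(x)|$ are comparable to $2^{-Z(x)}$ whenever $Z(x)\ge z_0$.

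*Step 1. Two estimates.* Under $\mathcal N(x,\Sigma_{n,i}(x))$ the $i$-th coordinate has variance at least $4^{-n}/2$. Hence, for all $x$, $n$ and $z\ge z_0$,
$$K_n(x,\{Z\ge z\})\le C2^{n-z},\qquad\mathcal N(x,I)\{Z\ge z\}\le C2^{-z}.\tag{3.3}$$
Next, there is an integer $\beta\ge1$ such that, if $z=Z(x)\ge z_0$ and $n\ge z+\beta$, then
$$K_n\big(x,\{Z\ge z+c2^{z-n}\}\big)\ge\frac1{4d}.\tag{3.4}$$
To see this, let $g=\nabla f(x)$. By (3.2), some $i$ satisfies $g^T\Sigma_{n,i}(x)g\ge4^{-n}|g|^2/(2d)$. Let $Y$ have distribution $\mathcal N(0,\Sigma_{n,i}(x))$. With probability at least $0.4$ we have $\langle g,Y\rangle\le-2^{-n}|g|/(4\sqrt{2d})$. Since $E|Y|^2\le\frac32 4^{-n}$, we have $|Y|\le4\cdot2^{-n}$ with probability at least $0.9$. When both events occur, Taylor's formula gives
$$f(x+Y)\le f(x)\big(1-c2^{z-n}+C4^{z-n}\big).$$
This proves (3.4) for large $\beta$.

For a point $x$ with $z=Z(x)\ge z_0$, write
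$$n^*=\lceil z\rceil+\beta,\qquad q_n=\tfrac13\big(p_n+p_{n-\ell(x)+b}\big).$$
Thus $q_n$ is the probability that $K_n$ is used. By (3.4), a candidate from $K_{n^*}$ increases $Z$ by at least a constant $c_1>0$ with probability at least $1/(4d)$. Note also that $q_{n^*}\ge c2^{-z/4}$.

*Step 2. The labels are eventually correct.* By (A2) the search stays in a bounded set. The candidates of the first kind therefore ensure that it almost surely accepts a point with $Z\ge z_0$. From then on it almost surely avoids the exceptional null set, and we consider only these times.

By Step 1, the expected time spent in $\{z\le Z<z+1\}$ is at most $C2^{z/4}$. In particular $Z(X_t)\to\infty$. Call an accepted step *proper* if it is of the second or third kind and $\ell(Q)=N$. By (3.2) and (3.3), the probability of an improper accepted step from a point with $Z=z$ is at most
$$C2^{-z}+\sup_n\min\{8^{-|n|},C2^{n-z}\}\le C2^{-3z/4}.$$
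Since $\sum_{z\ge0}2^{z/4}2^{-3z/4}<\infty$, there are almost surely only finitely many improper steps.

*Step 3. One accepted step.* Fix $x$ with $z=Z(x)\ge z_0$. Let $\alpha=\alpha(x)$ be the acceptance probability. Let $\hat P,\hat E$ refer to a step from $x$ conditioned on acceptance, and let $R$ be the event that this step is proper. From (3.4) and the form of $p_j$,
$$\sum_{n\ge n^*}q_n\le4d\alpha,\qquad q_{n^*-v}\le2^{v/4}q_{n^*}\quad(v\ge0).\tag{3.5}$$
The first inequality implies
$$\alpha(x)\ge c\,2^{-(Z(x)-\ell(x))_+/4}.\tag{3.6}$$
By (3.3) and (3.5), for $u\ge0$,
$$\hat P\big(R,\ Z(Q)-N\ge u\big)\le\frac C\alpha\sum_nq_n2^{-\max(z-n,u)}\le C\sum_{v\ge0}2^{v/4-\max(v,u)}\le C2^{-3u/4}.$$
On $R$, inequality (3.6) at the point $Q$ gives $\alpha(Q)^{-2}\le C2^{(Z(Q)-N)_+/2}$. Consequently
$$\hat E\big[\alpha(Q)^{-2}\mathbf 1_R\big]\le C.\tag{3.7}$$

Put $V=(\ell-Z)_+$. Call $x$ *fine* if $\ell(x)-b>n^*$, and *coarse* otherwise.

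If $x$ is fine, then $\alpha\ge1/(12d)$ by (3.5). Both the second and the third kind of step have $N\le\ell(x)-b+J$. Set $\xi=J-b$. Then $V(Q)\le V(x)+\xi$ on $R$. Moreover $\hat EJ\le12d/(2^{1/4}-1)<64d$. Hence $\hat E\xi\le-1$ and $\hat E\xi^2\le C$.

If $x$ is coarse, then $q_{n^*+j}=2^{-j/4}q_{n^*}$ for $j\ge0$. Set $\xi=(N-z)_+$ on $R$, and $\xi=0$ otherwise. Again $V(Q)\le V(x)+\xi$ on $R$, and (3.5) gives $\hat E\xi^2\le C$. Furthermore, by (3.3) and (3.5),
$$\alpha\le C2^{-z}+\sum_{n\ge n^*}q_n+C\sum_{v\ge1}2^{-v}q_{n^*-v}\le Cq_{n^*}.$$
Therefore
$$\hat P\big(Z(Q)\ge z+c_1\big)\ge c\quad\text{at every coarse point.}\tag{3.8}$$

*Step 4. Averaging.* Let $x_0,x_1,\dots$ be the successive accepted points with $Z\ge z_0$. Let $W_i$ be the time spent at $x_i$, and let $\xi_i,R_i$ refer to the step from $x_i$ to $x_{i+1}$. Let $\mathcal G_i$ be generated by the accepted steps up to $x_i$ and by $W_0,\dots,W_i$. Given $x_i$, the time $W_i$ is geometric with parameter $\alpha(x_i)$ and is independent of the next accepted step. So, given $\mathcal G_i$, that step has the distribution studied in Step 3.

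Since $V\ge0$ and all but finitely many steps are proper, $\liminf\frac1m\sum_{i<m}\xi_i\ge0$. On the other hand,
$$E[\xi_i\mid\mathcal G_i]\le-1+C\,\mathbf 1\{x_i\text{ is coarse}\}.$$
By (2.2), the coarse points have lower density at least $1/C$ in the sequence $(x_i)$. Then (3.8) and (2.2) give $\liminf Z(x_m)/m\ge c$.

By (3.7), $E[W_{i+1}^2\mathbf 1_{R_i}\mid\mathcal G_i]\le C$. One more use of (2.2) yields $\limsup(W_0+\dots+W_m)/m\le C$. Thus, almost surely, for large $t$ at least $ct$ candidates have been accepted and $Z(X_t)\ge ct$. This proves the first assertion. The second follows by Fatou's lemma. □

## 4 General inhomogeneous Markov search

In this section $d\ge1$, the kernels are $\kappa$-round, and the acceptance rule is arbitrary. Constants depend only on $d$ and $\kappa$ unless indicated. After enlarging the probability space, we may assume that $Q_t$ is produced by drawing a scale $S_t$ from $\pi_t(X_t,\cdot)$ and then drawing from $\nu_{t,X_t,S_t}$. The scale $S_t$ is $\mathcal F_{t+1}$-measurable.

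We divide time into blocks. In each block, fast progress is likely only at a small set of depths, which is determined by the kernels and by $a$. We then show that the search cannot keep to those depths.

### 4.1 Blocks and favoured depths

Put $\gamma_t=\big(\ln(|X_t-a|/|Q_t-a|)\big)_+$. If $\gamma_t\ge u\ge1$, then $S_t\ge|X_t-a|/2$. Hence
$$P(\gamma_t\ge u\mid\mathcal F_t)\le\kappa(2e^{-u})^d,\qquad u\ge1 .$$
Fix an integer $L\ge1$ such that $E[e^{\gamma_t/2}\mid\mathcal F_t]\le e^L$. By symmetry, $\langle Q_t-X_t,X_t-a\rangle\ge0$ with conditional probability at least $1/2$, and in that case $\gamma_t=0$.

For an integer $k\ge2$ define
$$T_i=\{ik,\dots,ik+k-1\},\qquad\Gamma_i=\sum_{t\in T_i}\gamma_t,\qquad G_i=(D_{ik+k}-D_{ik})_+,\qquad w=4Lk .$$
Write $\mathbb P_i,\mathbb E_i$ for conditioning on $\mathcal F_{ik}$. We have $D_t-D_s\le\Gamma_i$ for $ik\le s\le t\le ik+k$, and
$$\mathbb E_ie^{\Gamma_i/2}\le e^{Lk},\qquad\mathbb P_i(\Gamma_i=0)\ge2^{-k}.\tag{4.1}$$

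Let $Mg(x)=\sup_{r>0}\int|g|\,dU(B(x,r))$ be the Hardy–Littlewood maximal function, and put $Hg=g+\kappa Mg$. For every bounded Borel $g\ge0$, whatever the acceptance rule,
$$E[g(X_{t+1})\mid\mathcal F_t]\le g(X_t)+E[g(Q_t)\mid\mathcal F_t]\le Hg(X_t).\tag{4.2}$$

Fix $R>0$ and consider $a\in B(0,R)$. For $n\in\mathbb Z$ let
$$I_n=[e^{-n-3w},e^{-n+3w}],\qquad g_{i,n}(x)=\mathbf 1_{B(0,R+1)}(x)\sum_{t\in T_i}\pi_t(x,I_n).$$
The set of *favoured depths* of block $i$ is
$$A_i(a)=\{n\in\mathbb Z\colon MH^kg_{i,n}(a)>e^{-8dw}\}.$$
It is not random and does not depend on the acceptance rule.

**Proposition 3** *There is $L_1=L_1(d,\kappa)\ge1$ such that, for all $i$ and $k$,*
$$\Big(\int(\#A_i(a))^4\,da\Big)^{1/4}\le e^{L_1k}\,|B(0,R+1)|^{1/4}.$$

*Proof* The Fefferman–Stein inequality [6] states that, for $1<p<\infty$,
$$\Big\|\Big(\sum_n(Mg_n)^2\Big)^{1/2}\Big\|_{L^p(\mathbb R^d)}\le C_{p,d}\Big\|\Big(\sum_n|g_n|^2\Big)^{1/2}\Big\|_{L^p(\mathbb R^d)} .$$
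It holds for $H$ with the constant $1+\kappa C_{p,d}$. Every scale belongs to at most $7w$ of the intervals $I_n$, so $(\sum_ng_{i,n}^2)^{1/2}\le7wk\,\mathbf 1_{B(0,R+1)}$. Also
$$\#A_i(a)\le e^{16dw}\sum_n\big(MH^kg_{i,n}(a)\big)^2 .$$
Apply the inequality $k+1$ times with $p=8$, and recall that $w=4Lk$. □

The next proposition is the precise form of the erasure described in the introduction. The starting point of a block may contain enough information for one useful step. Outside the favoured depths, a second such step in the same block is unlikely.

**Proposition 4** *There is a number $v$ with $1\le v\le C\ln k$, depending only on $k,d,\kappa$, such that*
$$\mathbb E_ie^{(G_i-v)/4}\le1$$
*whenever $n=\lfloor D_{ik}\rfloor$ satisfies $n\ge w$ and $n\notin A_i(a)$.*

*Proof* Let $\zeta$ be the first $t\ge ik$ with $D_t<n-w$. For $ik\le t<\zeta$ we have $|X_t-a|\le e^{-n+w}\le1$. Consider three events:

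- $\Omega_1$: $\Gamma_i>w$;
- $\Omega_2$: for some $t\in T_i$, $S_t>e^{-n+3w}$ and $|Q_t-a|\le e^{-n+w}$;
- $\Omega_3$: for some $s<t$ in $T_i$ with $t<\zeta$, both $S_s$ and $S_t$ belong to $I_n$ and $X_{s+1}=Q_s$.

By (4.1), $\mathbb P_i(\Omega_1)\le e^{-Lk}$. By roundness, $\mathbb P_i(\Omega_2)\le k\kappa e^{-2dw}$.

For $\Omega_3$, fix $s<t$ and write $g=g_{i,n}$. Iterating (4.2) gives
$$P(t<\zeta,\ S_t\in I_n\mid\mathcal F_{s+1})\le E[g(X_t)\mid\mathcal F_{s+1}]\le H^kg(X_{s+1}).$$
If step $s$ is accepted, the right side equals $H^kg(Q_s)$. If $s<\zeta$ and $S_s\in I_n$, then $B(X_s,S_s)\subset B(a,2e^{-n+3w})$, and the ratio of the two radii is at most $2e^{6w}$. Since $n\notin A_i(a)$, on this event
$$E[H^kg(Q_s)\mid\mathcal F_s,S_s]\le\kappa(2e^{6w})^dMH^kg(a)\le\kappa2^de^{-2dw}.$$
Thus $\mathbb P_i(\Omega_3)\le k^2\kappa2^de^{-2dw}$. The union $\Omega'$ of the three events satisfies $\mathbb P_i(\Omega')\le Ce^{-Lk}$.

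Suppose that $\Omega'$ does not occur. If $\zeta\le ik+k$, then $D_{ik+k}\le D_\zeta+w<n$, so $G_i=0$. Otherwise no accepted step of the block has a scale above $I_n$, and at most one has its scale in $I_n$. Each remaining accepted step has length at most $e^{-n-3w}$ and starts at distance at least $e^{-n-1-w}$ from $a$. It increases $D$ by at most $-\ln(1-e^{1-2w})\le1/k$. In both cases
$$G_i\le1+\max_{t\in T_i}\gamma_t .$$
On $\Omega'$ we use $G_i\le\Gamma_i$ and the Cauchy–Schwarz inequality. Altogether,
$$\mathbb E_ie^{G_i/4}\le e^{1/4}ke^L+\big(e^{Lk}\,\mathbb P_i(\Omega')\big)^{1/2}\le Ck .$$
Take $v=4\ln(Ck)$. □

### 4.2 The main result

For large $t$ put
$$\rho(t)=\frac{t\ln\ln\ln t}{\ln\ln t},\qquad\rho_0(t)=\frac{t\ln\ln t}{\ln t}.$$

**Theorem 2** *Let $(P_t)$ be $\kappa$-round kernels on $\mathbb R^d$. There is a Lebesgue null set $\mathcal E$, depending only on the kernels, such that for every $a\notin\mathcal E$ and every search (2.1) with $X_0\ne a$,*
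$$\limsup_{t\to\infty}\frac{D_t}{\rho(t)}\le C(d,\kappa)\quad\text{a.s.}$$
*If $P_t$ does not depend on $t$, the same holds with $\rho_0$ in place of $\rho$.*

*Proof* It suffices to treat $a\in B(0,R)$ for each integer $R$. For large $j$ we consider the first $m=2^j$ blocks of length
$$k=k_j=\Big\lfloor\frac{\ln j}{10L_1}\Big\rfloor\ \text{ in the general case},\qquad k=k_j=\Big\lfloor\frac j{20L_1}\Big\rfloor\ \text{ in the time-independent case}.$$
We will prove that, almost surely, for all large $j$,
$$\max_{t\le mk}D_t\le Cm\ln k.\tag{4.3}$$
Both assertions follow by taking, for a given $t$, the least $j$ with $2^jk_j\ge t$. Indeed, then $m\le3t/k$ and $j\sim\log_2t$.

By (4.1), $P(\max_{i<m}\Gamma_i>\sqrt m)\le me^{Lk-\sqrt m/2}$. Put $\tilde D_i=\max(D_{ik},w)$. By the Borel–Cantelli lemma, almost surely for large $j$,
$$\max_{i<m}\Gamma_i\le\sqrt m,\qquad\tilde D_0<m.\tag{4.4}$$
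Let $A_i'=A_i(a)\cup\{w\}$, and call block $i$ *favoured* if $\lfloor\tilde D_i\rfloor\in A'_i$. We always have $\tilde D_{i+1}-\tilde D_i\le G_i$. Proposition 4 applies to every block which is not favoured.

*Time-independent kernels.* We use the same representation in Definition 1 for all $t$, so that $A_i(a)=A_0(a)$. By Proposition 3,
$$|\{a\colon\#A_0(a)>m^{1/4}\}|\le C_Re^{4L_1k}/m\le C_Rm^{-3/5}.$$
This is summable in $j$. Outside a null set of points $a$, therefore, $\#A_0(a)\le m^{1/4}$ for large $j$.

The interval $[\tilde D_0,\max_{i\le m}\tilde D_i]$ is covered by the intervals $[\tilde D_i,\tilde D_i+G_i]$, $i<m$. Under (4.4), those coming from favoured blocks lie in $\bigcup_{n\in A_0'}[n,n+1+\sqrt m]$, a set of measure at most $m$. For the other blocks, Proposition 4 gives
$$E\exp\Big(\frac14\sum_{i<m}\big(G_i\mathbf 1\{i\text{ is not favoured}\}-v\big)\Big)\le1 .$$
Their total length thus exceeds $(v+1)m$ with probability at most $e^{-m/4}$. Together with (4.4), this proves (4.3).

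*General kernels.* By Proposition 3 and the inequalities of Minkowski and Markov,
$$\Big|\Big\{a\colon\frac1m\sum_{i<m}\#A_i(a)>\sqrt j\Big\}\Big|\le C_Re^{4L_1k}j^{-2}\le C_Rj^{-8/5}.$$
Outside a null set of points $a$, therefore, for large $j$,
$$\sum_{i<m}\#A_i'\le m(\sqrt j+1).\tag{4.5}$$
Fix such an $a$ and put $Y_i=\tilde D_i-vi$. We estimate from below the probability that $Y$ stays under a level $\lambda$. Define
$$\psi_\lambda(y)=\big(1-e^{(y-\lambda)/4}\big)_+,\qquad\chi(u)=\begin{cases}0,&u\le0,\\ k,&0<u\le w+5,\\ 2e^{(w+1-u)/4},&u>w+5,\end{cases}$$
and the nonrandom numbers
$$\varphi_i(\lambda)=\sum_{n\in A_i'}\chi(\lambda-n+vi),\qquad\varphi(\lambda)=\sum_{i<m}\varphi_i(\lambda).$$
We claim that
$$\mathbb E_i\psi_\lambda(Y_{i+1})\ge e^{-\varphi_i(\lambda)}\psi_\lambda(Y_i).\tag{4.6}$$
If block $i$ is not favoured, Proposition 4 gives this even without the exponential factor. If it is favoured, let $u=\lambda-\lfloor\tilde D_i\rfloor+vi$, so that $-u\le Y_i-\lambda<1-u$. There are three cases.

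- If $u\le0$, then $\psi_\lambda(Y_i)=0$.
- If $0<u\le w+5$, we use that $Y_{i+1}\le Y_i$ on $\{\Gamma_i=0\}$, an event of conditional probability at least $e^{-k}$.
- If $u>w+5$, then (4.1) gives $\mathbb E_i\psi_\lambda(Y_{i+1})\ge1-e^{(w+1-u)/4}\ge e^{-\chi(u)}$.

This proves (4.6). Since $\psi_\lambda\le1$ and $\psi_\lambda$ vanishes on $[\lambda,\infty)$, backward induction yields
$$\mathbb P_i\big(Y_l<\lambda\text{ for all }i\le l\le m\big)\ge e^{-\varphi(\lambda)}\psi_\lambda(Y_i).\tag{4.7}$$

We have $\int\chi\le Ck^2$. By (4.5), $\int\varphi(\lambda)\,d\lambda\le mj^{3/4}/2$ for large $j$. Hence $\varphi\le j^{3/4}$ on a subset of $[m,2m]$ of measure at least $m/2$. In this subset choose levels $\lambda_0<\dots<\lambda_r$ with gaps at least $\sqrt m+4$ and with $r\ge\sqrt m/8$.

Let $\tau_l$ be the first $i$ with $Y_i\ge\lambda_l$, and put
$$E_l=\{\tau_l\le m,\ Y_{\tau_l}\le\lambda_l+\sqrt m\}.$$
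On $E_l$ we have $\psi_{\lambda_{l+1}}(Y_{\tau_l})\ge1/2$. By (4.7), applied at the stopping time $\tau_l$, the conditional probability of $E_{l+1}$ is then at most $1-\frac12e^{-j^{3/4}}$. Therefore
$$P(E_0\cap\dots\cap E_r)\le\exp\Big(-\tfrac1{16}\,2^{j/2}e^{-j^{3/4}}\Big),$$
which is summable in $j$. If (4.4) holds and $\max_{i\le m}Y_i\ge2m$, then all the events $E_l$ occur. Almost surely, then, for large $j$ we have $\max_{i\le m}Y_i<2m$, and so $\max_{t\le mk}D_t\le(v+2)m+\sqrt m$. This proves (4.3). □

Inverting $\rho$ and $\rho_0$ gives the bounds on the number of steps stated in the introduction. They hold almost surely for all sufficiently small $\varepsilon$.

## 5 Optimality of the rates

The iterated logarithms in Theorem 2 cannot be improved. In the following constructions the acceptance rule rewrites the lost information after every useful step, one digit at a time.

**Theorem 3** *For every $d\ge1$ there are round kernels $(P_t)$ such that, for every $a$ and every starting point other than $a$, some acceptance rule gives*
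$$\liminf_{t\to\infty}\frac{D_t}{\rho(t)}\ge c(d)>0\quad\text{a.s.}$$
*There is also a time-independent round kernel for which the same holds with $\rho_0$ in place of $\rho$. The acceptance rules are nonmonotone and depend on the history. They use $a$ only through the values of $\|x-a\|_\infty$ at the generated points.*

*Proof* Write $\|\cdot\|$ for the maximum norm, and let $U_p(x)$ be uniform on $x+[-3^{-p},3^{-p}]^d$. Our kernels are mixtures of these distributions, so they are round. They give $U_0$ weight at least $1/4$. Hence the monotone rule for $\|x-a\|$ almost surely reaches any neighbourhood of $a$. To *wait for* a set means to reject all candidates until one falls in the set, and to accept that one.

The *digits* of $x$ are the ternary digits of the fractional part of its first coordinate. Let $\omega_N(x)$ be the binary word formed by the digits in places $N+1,N+2,\dots$ which precede the first digit $2$ in those places. If there is no such digit, the word is empty. Its length is denoted by $|\omega_N(x)|$. We use two operations.

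*Writing.* A candidate from $U_p(x)$ keeps the integer part and the first $p$ digits, and has two prescribed digits in the next places, with probability $1/18$. Given this, its later digits are independent and uniform. To make $\omega_N$ equal to $b_1\dots b_l$, wait successively, for $p=N,\dots,N+l-1$, for such a point within distance $3^{-p}$ whose two new digits are $b_{p-N+1},2$. The first step uses $U_N$, and each later step uses $U_{N+|\omega_N(x)|}$. The total displacement is less than $3^{1-N}$.

*Jumping.* If $\|x-a\|\le2\cdot3^{-n}$ and $g\ge0$, then
$$U_{n-1}(x)\{y\colon\|y-a\|\le3^{-n-g}\}=3^{-d(g+1)}.\tag{5.1}$$

*The time-independent kernel.* Put $N_j=2^{2^j}$ for $j\ge1$. Call $j$ *marked* at $x$ if $\omega_{N_j}(x)$ begins with $j$ ones. With probability $1/2$ the kernel chooses $j$ from the distribution $6/(\pi j)^2$. Otherwise it chooses the largest marked index, or $j=1$ if there is no largest one. Let $\omega=\omega_{N_j}(x)$. Let $n$ be the binary value of $\omega$ with its first $j$ symbols removed, the empty word having value $0$. The kernel then uses one of
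$$U_0,\qquad U_{N_j},\qquad U_{N_j+|\omega|},\qquad U_{n-1}$$
with equal probabilities.

Let $g(n)=\lfloor d^{-1}\log_3\ln n\rfloor$. Take a large integer $n_0$ and set $n_{r+1}=n_r+g(n_r)$. For large $r$ we have $cr\ln\ln r\le n_r\le r^2$. The acceptance rule first reaches distance $3^{-n_0}$ from $a$, and then works in rounds.

Round $r$ starts within distance $3^{-n}$ of $a$, where $n=n_r$. Take the least $j$ with $N_j>n$. At position $N_j$, write $j$ ones followed by the binary expansion of $n$. At each writing step require also that no index above $j$ is marked. The word ends before place $N_{j+1}$ and $\sum_{i>j}3^{-i}\le1/2$, so this requirement at most halves the probability of success. The round ends by waiting for the set in (5.1) with $g=g(n)$.

Each of the first $j$ symbols is written with probability at least $c/j^2$ per step. After that, $j$ is the largest marked index. Each further symbol is therefore written with probability at least $c$ per step, and the final jump has probability at least $c/\ln n$ per step. Since $j\le C\ln\ln n$, the length of the round has conditional second moment at most $C\ln^2n$.

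Apply (2.2) to the lengths of the rounds divided by $\ln n_r$. Almost surely, for large $r$ the first $r$ rounds take at most $Cr\ln r$ steps. During round $r$ the distance to $a$ is at most $2\cdot3^{-n_r}$. Hence $D_t\ge c\rho_0(t)$ for large $t$.

*The time-dependent kernels.* Divide time into epochs $[T,2T)$ with $T=2^j$. In finitely many initial epochs use only $U_0$. For large $j$ put
$$k=2\lceil\log_2j\rceil,\qquad g=\lfloor d^{-1}\log_3k\rfloor,\qquad\beta=16(72+4\cdot3^d).$$
Divide the epoch into slots of $\beta k$ steps, numbered $i=0,1,\dots$. In slot $i$ the kernel uses, with equal probabilities,
$$U_0,\qquad U_T,\qquad U_{T+|\omega|},\qquad U_{g(\lfloor i/2\rfloor-y)-1},$$
where $\omega=\omega_T(x)$ and $y$ is the binary value of $\omega$.

If $\|X_T-a\|>1$, use the monotone rule throughout the epoch. Otherwise keep a counter $r$, initially the largest integer with $\|X_T-a\|\le3^{-gr}$. At the start of slot $i$ compute the lag $y_i=\lfloor i/2\rfloor-r$. If $0\le y_i<2^k$ and the slot is complete, make the following attempt. Write $y_i$ with $k$ binary symbols at position $T$, wait for a point within $3^{-g(r+1)}$ of $a$, and then increase $r$ by one. Abandon the attempt if the slot ends first. Reject all other candidates.

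Writing occurs only while $gr\le T/2$, and it moves the point by at most $T3^{-T}\le3^{-T/2}$ in the whole epoch. Thus, throughout the epoch,
$$\|X_t-a\|\le2\cdot3^{-gr}\le2\cdot3^g\|X_T-a\|.\tag{5.2}$$
Once $y_i$ is written, the fourth distribution is $U_{gr-1}$. By (5.1), an attempt continued without a time limit would have expected length at most $(72+4\cdot3^d)k$. Each attempt therefore fails with conditional probability at most $1/16$.

We have $y_0\le0$ and $y_{i+1}\le y_i+1$. Suppose that the lag reaches $2^k$, and consider the slots since it was last zero. They form a run of $l\ge2^k$ consecutive attempts, at least half of which fail. For a given run this has probability at most $2^l16^{-l/2}=2^{-l}$. The lag therefore reaches $2^k$ with probability at most $2T\cdot2^{-2^k}\le2^{j+1-j^2}$, which is summable in $j$.

If the lag stays below $2^k$, the epoch ends with $r\ge cT/k$. Hence $D_{2T}\ge cgT/k\ge c\rho(T)$, and the next epoch again starts within distance $1$ of $a$. The monotone rule ensures that infinitely many epochs start within that distance. By the Borel–Cantelli lemma, $D_T\ge c\rho(T)$ for all large $T=2^j$. Inequality (5.2) extends this to all large times. □

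## 6 Self-adaptation

Theorem 2 gives a form of laziness which needs no continuity of the kernels.

**Conclusion 1** *Let the kernels be round, and let $f$ be regular with $a\notin\mathcal E$. For every acceptance rule, geometric convergence has probability zero. For the monotone rule and every $\theta\in(0,1)$,*
$$\frac1T\,\#\{t<T\colon f(X_{t+1})\le\theta f(X_t)\}\to0\quad\text{a.s.}$$

*Proof* The first statement holds because $\rho(t)=o(t)$. For the second, the number of such steps is at most $\ln(f(X_0)/f(X_T))/\ln(1/\theta)$, and $f(x)\ge c\min(1,|x-a|^2)$. □

In particular, no Borel choice of step sizes $\sigma_t(x)$ in $\mathcal N(x,\sigma_t(x)^2I)$ gives geometric convergence for a set of minimum points of positive measure. The (1+1) evolution strategy with a success-based step size samples from the same isotropic distributions, and it converges geometrically on smooth strongly convex functions wherever their minimum lies [11]. For round sampling, therefore, the additional state variable cannot be replaced by any function of time and position. This confirms, for that class, the view expressed in [14].

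For general homogeneous search the situation is different.

**Conclusion 2** *A time-independent Borel mixture of nondegenerate normal distributions centred at the current point, for which monotone search converges geometrically on every regular function, exists if and only if $d\ge2$. In every such kernel the condition numbers of the covariance matrices are unbounded.*

*Proof* For $d\ge2$ use Theorem 1. If the condition numbers are bounded, as they always are for $d=1$, the kernel is round. Conclusion 1 then applies to $f(x)=|x-a|^2$ with $a\notin\mathcal E$. □

Theorem 1 also shows that the continuity assumption in the laziness criterion of [14, Theorem 2 and Conclusion 2] cannot be removed, even when every candidate distribution is symmetric and has a positive density.

The optimality in Theorem 3 concerns the class of all acceptance rules. Theorem 2 applies in particular to the monotone and Metropolis rules, but we have not determined the exact optimal order for those two rules.

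## References

1. Auger, A., Hansen, N.: Linear convergence of comparison-based step-size adaptive randomized search via stability of Markov chains. SIAM J. Optim. **26**, 1589–1624 (2016)
2. Chen, Y., He, J.: Average convergence rate of evolutionary algorithms II: continuous optimization. arXiv:1810.11672
3. Dietzfelbinger, M., Rowe, J.E., Wegener, I., Woelfel, P.: Tight bounds for blind search on the integers. arXiv:0802.2852
4. Doerr, B., Winzen, C.: Playing Mastermind with constant-size memory. Theory Comput. Syst. **55**, 658–684 (2014)
5. Doerr, C., Lengler, J.: OneMax in black-box models with several restrictions. Algorithmica **78**, 610–640 (2017)
6. Fefferman, C., Stein, E.M.: Some maximal inequalities. Am. J. Math. **93**, 107–115 (1971)
7. Gissler, A.: Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263
8. Jägersküpper, J.: General lower bounds for randomized direct search with isotropic sampling. Technical Report CI-233/07, University of Dortmund (2007)
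9. Keich, U.: On $L^p$ bounds for Kakeya's maximal function and the Minkowski dimension in $\mathbb R^2$. Bull. Lond. Math. Soc. **31**, 213–221 (1999)
10. Körner, T.W.: Besicovitch via Baire. Studia Math. **158**, 65–78 (2003)
11. Morinaga, D., Fukuchi, K., Sakuma, J., Akimoto, Y.: Convergence rate of the (1+1)-evolution strategy on locally strongly convex functions with Lipschitz continuous gradient. arXiv:2209.12467
12. Nekrutkin, V.V., Tikhomirov, A.S.: Speed of convergence as a function of given accuracy for random search methods. Acta Appl. Math. **33**, 89–108 (1993)
13. Nikodym, O.: Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles. Fund. Math. **10**, 116–168 (1927)
14. Tarłowski, D.: On the convergence rate issues of general Markov search for global minimum. J. Glob. Optim. **69**, 869–888 (2017)
15. Tarłowski, D.: On asymptotic convergence rate of random search. J. Glob. Optim. **89**, 1–31 (2024)
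16. Tikhomirov, A.S.: On the rate of convergence of the simulated annealing algorithm. Zh. Vychisl. Mat. Mat. Fiz. **50**, 24–37 (2010)
17. Tikhomirov, A.S.: Lower bounds on the convergence rate of the Markov symmetric random search. Comput. Math. Math. Phys. **51**, 1524–1538 (2011)
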